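\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short proof of the entropy rate formula of Marchand, Mulherkar and Nachtergaele}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Markov chain on $\{0,\dots,q-1\}$ with positive transition probabilities is sent through a memoryless channel that either preserves a symbol or replaces it by $0$. Marchand, Mulherkar and Nachtergaele expressed the entropy rate of the output as a series whose weights solve a linear system. We prove their formula, with all sums taken to infinity, whenever the output is not identically zero. The proof applies one finite identity to two functions. It needs no Blackwell measure, contraction argument or decay estimate, and it shows that the linear system has exactly one solution. The original version, in which the sums may stop early, follows under the original hypotheses whenever its linear system is solvable.
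\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper gives an elementary proof of the main theorem of \cite{MMN}, a formula for the entropy rate of a Markov source on $K=\{0,\dots,q-1\}$, $q\ge2$, observed through noise that can only turn symbols into $0$.

For a stationary process with values in $K$ and law $\mu$, write $\mu(w)$ for the probability of the word $w$. Put $\eta(t)=-t\log t$, with $\eta(0)=0$ and logarithms to base $2$. The block entropies and the entropy rate are
\begin{equation}
S_n=\sum_{w\in K^n}\eta(\mu(w)),\qquad H(\mu)=\lim_{n\to\infty}\frac{S_n}{n}.
\end{equation}

Blackwell \cite{Bl} wrote the entropy rate of a hidden Markov process as an integral over a simplex. Fannes, Nachtergaele and Slegers \cite{FNS} characterized the measure in this integral and its support. The proof of \cite[Theorem IV.1]{MMN} rests on their theory. It checks the hypotheses of \cite{FNS}, finds the support, shows that its accumulation point carries no mass, computes the other masses, and bounds them geometrically. The theorem is restated in \cite{Mu} with an additional invertibility hypothesis.

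An older and more direct idea is to condition on the last symbol that reveals the hidden state. Gilbert \cite{Gi} used it for $q=2$, and Han and Marcus \cite[Section 7]{HM} record the series that it gives for one such symbol. Travers and Crutchfield \cite[Proposition 1]{TC} use a related argument for countable-state models whose state eventually becomes known. Bezhaeva and Oseledets \cite{BO} obtain an explicit entropy formula when all but one of the symbol matrices have rank one, as they do here. We know that paper only from its abstract, and we claim no priority for the explicit form of the weights below.

Our proof borrows the decomposition at the last revealing symbol. Conditioning alone does not give the theorem of \cite{MMN}: one must still control long runs of zeros, verify the linear system, and exclude other solutions. The simplification is to state the decomposition for an arbitrary homogeneous function of unnormalized vectors. An entropy function then gives the series, and the identity map gives both convergence and a solution of the system. Uniqueness follows from a substitution that turns the system into the stationarity equation of the source. This substitution is modelled on the classical relation between a Markov chain and its censored chain \cite{Me}. No result of the papers above is used in the proof.

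Section \ref{sec:setup} fixes notation. Section \ref{sec:noise} describes the noise and proves the identity. The theorem is proved in Section \ref{sec:formula}, and Section \ref{sec:approx} deduces a bound on the truncation error.

\section{Setup}
\label{sec:setup}
\subsection{Hidden Markov measures in matrix form}
Let the source have transition matrix $E$, with rows $e_0,\dots,e_{q-1}$, and stationary distribution $\tau$. Distributions are row vectors, and $\sigma$ is the column vector of ones, so that $\tau E=\tau$ and $E\sigma=\sigma$. A memoryless channel turns the input $k$ into the output $a$ with probability $r(a|k)$. Let $E_a$ be the matrix whose row $k$ is $r(a|k)e_k$. Then $\sum_{a\in K}E_a=E$, and summing over the hidden paths gives the law of the output:
\begin{equation}
\label{eq:mu}
\mu(w)=\tau E_w\sigma,\qquad E_w=E_{w_1}\cdots E_{w_n}.
\end{equation}

\subsection{Increments of the block entropy}
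For a nonnegative row vector $v$, define
\[
h_a(v)=\eta(vE_a\sigma),\qquad g(v)=\sum_{a\in K}h_a(v)-\eta(v\sigma).
\]
Directly from (\ref{eq:mu}),
\begin{equation}
\label{eq:incr}
S_{n+1}-S_n=\sum_{w\in K^n}g(\tau E_w).
\end{equation}

Call a scalar or vector valued function $f$ on nonnegative row vectors \emph{homogeneous} if $f(tv)=tf(v)$ for all $t\ge0$. The function $g$ is homogeneous, because $\eta(ts)=t\eta(s)+s\eta(t)$ and $\sum_a vE_a\sigma=v\sigma$. When $v\sigma=1$, it equals $\sum_a h_a(v)$, the entropy of a distribution on $K$. Hence
\begin{equation}
\label{eq:gbound}
0\le g(v)\le (v\sigma)\log q\qquad\text{for all } v\ge0.
\end{equation}

\section{Noise model and a summation identity}
\label{sec:noise}
Let $J=\{1,\dots,q-1\}$. The channel always delivers $0$ unchanged. It turns $j\in J$ into $0$ with probability $\epsilon_j\in[0,1]$, and otherwise delivers it unchanged. Row $j$ of $E_j$ is therefore $(1-\epsilon_j)e_j$, and its other rows vanish. So $\mu(j)=(1-\epsilon_j)\tau_j$, and every real row vector $v$ satisfies
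\begin{equation}
\label{eq:rank}
vE_j=(vE_j\sigma)\,e_j\qquad(j\in J).
\end{equation}

\medskip
\noindent\textit{Assumption 1:} All entries of $E$ are positive, and $\epsilon_j<1$ for at least one $j\in J$.
\medskip

The hypotheses in \cite{MMN} are that $E$ is positive and every $\epsilon_j>0$; the proofs there also use that every $\epsilon_j<1$. The only channel that we exclude has all $\epsilon_j=1$. Its output is constant, and both $H(\mu)$ and all the entropy terms in the formula vanish.

Under Assumption 1 the vector $\tau=\tau E$ is positive, so some $\mu(j)$ with $j\in J$ is positive. We also recall that $\tau$ is the only real solution of $vE=v$, $v\sigma=1$. Indeed, if $p$ is the least entry of $E$, then $d=v-\tau$ satisfies $d=d(E-p\sigma\sigma^T)$, so $\|d\|_1\le(1-qp)\|d\|_1$ and $d=0$.

\begin{lemma}
\label{lem:sum}
For every homogeneous $f$ and every $n\ge1$,
\[
\sum_{w\in K^n}f(\tau E_w)=f(\tau E_0^n)+\sum_{j\in J}\sum_{m=0}^{n-1}\mu(j)f(e_jE_0^m).
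\]
\end{lemma}
\begin{IEEEproof}
Each $w\ne0^n$ is uniquely of the form $w'j0^m$, with $j\in J$, $0\le m<n$ and $w'\in K^{n-m-1}$. By (\ref{eq:rank}), $\tau E_w=\mu(w'j)\,e_jE_0^m$, so $w$ contributes $\mu(w'j)f(e_jE_0^m)$. By stationarity, $\sum_{w'}\mu(w'j)=\mu(j)$.
\end{IEEEproof}

\section{The entropy rate formula}
\label{sec:formula}
We first recall the quantities that appear in \cite{MMN}. For a positive probability vector $v$ we have $vE_0\ge v_0e_0>0$ entrywise, so $\Gamma_0v=vE_0/(vE_0\sigma)$ is again a positive probability vector. For $j\in J$ and $m\ge0$, put
\[
c_{j,m}=\prod_{k=0}^{m-1}(\Gamma_0^ke_j)E_0\sigma>0 .
\]
This is the product of the denominators in $m$ applications of $\Gamma_0$, so
\begin{equation}
\label{eq:lin}
c_{j,m}\,\Gamma_0^me_j=e_jE_0^m .
\end{equation}
Let $b=(0,\dots,0,1)^T\in\mathbb{R}^q$. Define the $q\times(q-1)$ matrix $A$, for $i,j\in J$, by
\begin{equation}
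\label{eq:A}
\begin{aligned}
A_{ij}&=-\delta_{ij}+\sum_{m=0}^\infty c_{j,m}(\Gamma_0^me_j)E_i\sigma,\\
A_{qj}&=\sum_{m=0}^\infty c_{j,m}.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumption 1 the series (\ref{eq:A}) converge, the system $A\Phi=b$ has the unique solution $\Phi_j=\mu(j)=(1-\epsilon_j)\tau_j$, and
\begin{equation}
\label{eq:main}
H(\mu)=\sum_{j=1}^{q-1}\sum_{m=0}^\infty\sum_{a=0}^{q-1}h_a(\Gamma_0^me_j)\,c_{j,m}\Phi_j .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $f(v)=v$ in Lemma \ref{lem:sum}. The left side is $\tau E^n=\tau$, so
\[
\tau=\tau E_0^n+u\sum_{m=0}^{n-1}E_0^m,\qquad u=\sum_{j\in J}\mu(j)e_j .
\]
All terms are nonnegative and every entry of $u$ is positive, so $Z=\sum_{m\ge0}E_0^m$ converges. It follows that $E_0^n\to0$, $Z(I-E_0)=I$ and $uZ=\tau$. By (\ref{eq:lin}), the series (\ref{eq:A}) converge, with $A_{ij}=-\delta_{ij}+e_jZE_i\sigma$ and $A_{qj}=e_jZ\sigma$.

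For $x\in\mathbb{R}^{q-1}$, put $v=\sum_{j\in J}x_je_jZ$. Then $Ax=b$ reads
\begin{equation}
\label{eq:sys}
vE_i\sigma=x_i\quad(i\in J),\qquad v\sigma=1 .
\end{equation}
The choice $x_j=\mu(j)$ gives $v=uZ=\tau$ and satisfies (\ref{eq:sys}). Conversely, (\ref{eq:sys}) and (\ref{eq:rank}) give
\[
v-vE_0=\sum_{j\in J}x_je_j=\sum_{j\in J}vE_j .
\]
Thus $vE=v$, so $v=\tau$ and $x_i=\tau E_i\sigma=\mu(i)$.

Now take $f=g$ in Lemma \ref{lem:sum}. By (\ref{eq:incr}) and (\ref{eq:lin}),
\begin{equation}
\label{eq:finite}
S_{n+1}-S_n=g(\tau E_0^n)+\sum_{j\in J}\sum_{m=0}^{n-1}g(\Gamma_0^me_j)\,c_{j,m}\Phi_j .
\end{equation}
By (\ref{eq:gbound}), the first term tends to $0$ and the sum converges to the right side of (\ref{eq:main}). The averages $S_n/n$ of these increments have the same limit.
\end{IEEEproof}

\medskip
It remains to compare conventions. For $q=2$, the entry $A_{11}$ is defined to be $0$ in \cite{MMN}. This agrees with (\ref{eq:A}), since $A_{11}\Phi_1=0$ and $\Phi_1>0$. Also, in \cite{MMN} the sums over $m$ in (\ref{eq:A}) and (\ref{eq:main}) stop at $N_j=|\Delta_j|\le\infty$, where
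\[
\Delta_j=\{\Gamma_0^me_j:m\ge0\}\setminus(\Delta_1\cup\dots\cup\Delta_{j-1}).
\]
All $N_j$ are infinite unless some of the points $\Gamma_0^me_j$ coincide. The following proposition covers those degenerate cases too.

\begin{proposition}
\label{prop:cut}
Suppose that Assumption 1 holds and every $\epsilon_j>0$. Stop the sums over $m$ in (\ref{eq:A}) and (\ref{eq:main}) at $N_j$, keeping $A_{11}=0$ if $q=2$. Then every solution of the stopped system satisfies the stopped formula.
\end{proposition}
\begin{IEEEproof}
Let $q\ge3$. A solution $x$ satisfies $x=Qx$, where $Q_{ij}=\sum_{m=0}^{N_j}e_jE_0^mE_i\sigma\ge0$. Since $\sum_{i\in J}E_i\sigma=\sigma-E_0\sigma$, the sum of column $j$ of $Q$ telescopes. It is $1$ if $N_j=\infty$, and $1-c_{j,N_j+1}<1$ otherwise. The inequality $\sum_i|x_i|\le\sum_{i,j}Q_{ij}|x_j|$ therefore forces $x_j=0$ whenever $N_j<\infty$. So stopping the sums changes neither $Ax$ nor the formula, and Theorem \ref{thm:main} applies.

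Let $q=2$. If $e_0\ne e_1$, the rows $e_0$ and $\epsilon_1e_1$ of $E_0$ are independent. Then $\Gamma_0$ is injective on positive probability vectors and never takes the value $e_1$, so $N_1=\infty$. If $e_0=e_1$, then $\Gamma_0^me_1=e_1$ for all $m$. By the last equation of their respective systems, the stopped and the full formula both reduce to $g(e_1)$.
\end{IEEEproof}

The proof also shows that the stopped system has no solution if $q\ge3$ and $N_j<\infty$ for some $j$ with $\epsilon_j<1$, since $x_j$ would have to equal both $0$ and $\mu(j)$. This happens, for example, when $e_1=e_2$ and $\epsilon_2<1$. In such cases the sums must be taken to infinity, as in Theorem \ref{thm:main}.

\section{Approximation by finite sums}
\label{sec:approx}
Let $H_N$ be the part of (\ref{eq:main}) with $m\le N$, using the exact weights $\Phi_j=(1-\epsilon_j)\tau_j$. As in \cite{MMN}, let $\gamma=\sup_{j,m}(\Gamma_0^me_j)E_0\sigma$. Each $\Gamma_0^me_j$ is a convex combination of rows of $E$, so Assumption 1 gives $\gamma\le\max_k e_kE_0\sigma<1$.

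\begin{theorem}
\label{thm:approx}
Under Assumption 1, for every $N\ge0$,
\[
0\le H(\mu)-H_N\le\gamma^{N+1}\log q .
\]
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:gbound}), the difference lies between $0$ and $(\log q)\sum_j\sum_{m\ge0}c_{j,m+N+1}\Phi_j$. Now use $c_{j,m+N+1}\le\gamma^{N+1}c_{j,m}$ and the last equation of the system, $\sum_{j,m}c_{j,m}\Phi_j=1$.
\end{IEEEproof}

The approximation in \cite[Theorem V.2]{MMN} uses instead the least squares solution $\hat\Phi$ for the matrix $\hat A$ obtained by truncating (\ref{eq:A}) at $N$. Its error is also $O(\gamma^{N+1})$. Indeed, $A$ has trivial kernel by Theorem \ref{thm:main}, so $M\mapsto(M^TM)^{-1}M^Tb$ is smooth near $A$. Since $c_{j,m}\le\gamma^m$, we have $\hat A-A=O(\gamma^{N+1})$, and hence $\hat\Phi-\Phi=O(\gamma^{N+1})$.

\subsubsection*{Example}
As a numerical check, take the first example of \cite{MMN}, with $q=2$, $\epsilon_1=0.01$, $e_0=(0.85,0.15)$ and $e_1=(0.28,0.72)$. Here $\tau=(28/43,15/43)$ and $\Phi_1\approx0.3453$. Equation (\ref{eq:finite}) with $n=2$ gives
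\[
S_3-S_2=g(\tau E_0^2)+H_1\approx0.3381+0.3623=0.7004 .
\]
This agrees, after rounding, with the value $H(\mu)\approx0.700366$ reported there.

\end{document}
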